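\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Sorting Stabilizes Bootstrapping:\\ Cramér TD-Learning with Function Approximation}
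\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based distributional reinforcement learning describes the return at each state by $N$ movable atoms, each produced by one head of a function approximator. Lhéritier and Bondoux replaced the quantile regression (QR) loss by a sort-based Cramér loss, which is invariant under permutations of the heads. They left open whether this symmetry helps or destabilizes learning. We show that it stabilizes on-policy bootstrapping, for every discount factor $\gamma<1$ and without Bellman completeness. First, for an arbitrary class of heads, fitted iteration with the Cramér loss has asymptotic squared error at most $(A+V/N)/(1-\gamma)$. Here $A$ is the error of the best mixture of heads and $V$ is the diameter of the class. Each fit only has to be optimal one head at a time. Both terms are sharp, whereas the error under the QR loss can stay constant for all $N$. Second, stochastic gradient descent on the unsmoothed Cramér loss, with a target network, weight decay and Gaussian noise, approaches a unique limit obeying the same kind of bound, for linear and for smooth nonlinear heads. For linear heads, polynomially many heads and transitions suffice. Our bound on the number of gradient steps is exponential in a power of the inverse accuracy, and no polynomial bound is possible unless $\mathrm{NP}=\mathrm{RP}$.
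\end{abstract}

\section{INTRODUCTION}

Distributional reinforcement learning (DRL) estimates the law of the return by bootstrapping: a model is repeatedly fitted to targets built from its own predictions \citep{c51}. When the model shares parameters across states, the errors of one fit enter the next and may be amplified. For expected returns, the basic guarantee is due to \citet{tvr}. On-policy temporal-difference (TD) learning with linear features converges, and its error is within a factor, depending only on $\gamma$, of the best the features allow.

Analogous results are known in DRL when the atoms have fixed locations and their weights are linear in the features \citep{linear,book,peng}. For the movable atoms of QR-DQN \citep{qrdqn}, the convergence theory is tabular \citep{qtd,cheng}. Results for general models assume that the model class is closed under the Bellman operator, a property called Bellman completeness \citep{wu}, or replace the TD update by the minimization of a Bellman residual \citep{qu,hong}. The obstacle is that distributions with $N$ movable atoms do not form a convex set. \citet{wiltzer} point to this nonconvexity as the reason why particle TD-learning has resisted analysis. They bound the error of its dynamic programming counterpart when each state has its own particles.

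\citet{lb} showed that the quantile regression (QR) loss and the squared Cramér distance have collinear gradients as long as the atoms are ordered. They also computed the latter by sorting, so that the heads need not be ordered at all. The resulting agent, CR-DQN, outperformed QR-DQN on Atari. In their discussion, they note that the new permutation symmetry might either ease learning or make it unstable.

We prove that this symmetry removes the obstacle above. To mix the predictions of two models, one pools their heads. The pooled heads usually cross. The QR loss penalizes the crossings, but the Cramér loss does not. Minimizing the Cramér loss is therefore, up to a defect of order $1/N$, a projection onto a \emph{convex} subset of a Hilbert space, whatever the class of heads. To our knowledge, this gives the first guarantee of the Tsitsiklis--Van Roy type for either loss that holds for every $\gamma<1$.

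Several of our tools come from elsewhere. The approximation of convex hulls by averages, one term at a time, goes back to Maurey, \citet{jones} and \citet{barron}. Projected Bellman equations on convex sets were treated as variational inequalities by \citet{bertsekas}. Our stochastic algorithm is a form of mean-field Langevin dynamics \citep{nws,chizat}, and we use the finite-particle argument of \citet{crw} as refined by \citet{nitanda}. Mean-field methods have been applied to TD-learning of expected returns with two-layer networks \citep{zhang,yamamoto,settai}. In our setting the particles are the atoms of the return distribution. Their gradient jumps whenever two ranks are exchanged, so the usual smoothness assumptions fail and a new discretization estimate is needed.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:convex} proves the error bound for arbitrary heads. Section~\ref{sec:sharp} shows that the bound is sharp and that it fails for the QR loss. Section~\ref{sec:algo} states the stochastic algorithm, and Section~\ref{sec:sgd} proves its convergence and a computational lower bound. Section~\ref{sec:discussion} discusses what remains open.

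\section{BACKGROUND}
\label{sec:background}

\subsection{On-policy evaluation}

We fix a policy $\pi$ and a discount factor $\gamma\in[0,1)$. States (or state-action pairs) $s$ lie in a standard Borel space $\cS$. Let $\cD$ be the law of a transition $(s,r,s')$, with $\E|r|<\infty$. The data are \emph{on-policy}: $s$ and $s'$ have the same law $\mu$.

A \emph{CDF family} is a measurable function $F(s,z)$ such that each $F(s,\cdot)$ is a cumulative distribution function (CDF) and $\E_{s\sim\mu}\int|z|\,F(s,dz)<\infty$. Let $F^\pi$ be the CDF family of the return $\sum_{t\ge0}\gamma^tr_t$. We measure errors by the averaged squared Cramér distance
\[
\norm{F-G}^2\equiv\E_{s\sim\mu}\int_{-\infty}^\infty\big(F(s,z)-G(s,z)\big)^2dz ,
\]
and write $\ip{\cdot}{\cdot}$ for the corresponding inner product. All CDF families lie in the affine space $\cX\equiv F^\pi+L^2(\mu\otimes dz)$.

The distributional Bellman operator acts on $\cX$ by
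\[
(\T F)(s,z)\equiv\E\big[F\big(s',(z-r)/\gamma\big)\,\big|\,s\big],
\]
with $\T F\equiv F^\pi$ if $\gamma=0$. It maps CDF families to CDF families, and $\T F^\pi=F^\pi$. Jensen's inequality, a change of variable in $z$ and the fact that $s'\sim\mu$ give the known contraction \citep{rowland18,linear}
\begin{equation}
\label{eq:contraction}
\norm{\T F-\T G}^2\le\gamma\norm{F-G}^2 .
\end{equation}

\subsection{Critics with movable atoms}

A \emph{head} is a function $h\in L^1(\mu)$, and its step function is $U_h(s,z)\equiv\ind_{z\ge h(s)}$. Note that
\begin{equation}
\label{eq:steps}
\norm{U_h-U_{h'}}^2=\E_{s\sim\mu}|h(s)-h'(s)| .
\end{equation}
The \emph{critic} with heads $h_1,\dots,h_N$ is the CDF family $\frac1N\sum_iU_{h_i}$. For a class of heads $\cH$, let $\cC(\cH)$ be the closed convex hull of $\{U_h:h\in\cH\}$ in $\cX$. We define the approximation error and the diameter of $\cH$ as
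\[
A(\cH)\equiv\min_{G\in\cC(\cH)}\norm{G-F^\pi}^2,\qquad
V(\cH)\equiv\sup_{h,h'\in\cH}\E_{s\sim\mu}|h(s)-h'(s)| .
\]
In particular, $A(\cH)$ is at most the error of any critic with heads in $\cH$, ordered or not, for any number of heads.

\subsection{The two losses}

Given a target family $Y$, the \emph{Cramér loss} of a critic $F$ is $\norm{F-Y}^2$. Its \emph{QR loss} is
\[
\E_{s\sim\mu}\sum_{i=1}^N\E_{Z\sim Y(s,\cdot)}\,\psi_{\hat\tau_i}\big(Z-h_i(s)\big),\qquad
\psi_\tau(u)\equiv u(\tau-\ind_{u<0}),\quad\hat\tau_i\equiv\frac{2i-1}{2N}.
\]
The QR loss assigns the level $\hat\tau_i$ to head $i$ at every state. The Cramér loss in effect assigns to each head the level of its rank at the current state \citep{lb}.

We also use the energy identity \citep{szekely}. For independent integrable variables $X,X'$ with CDF $F_X$ and $Z,Z'$ with CDF $F_Z$,
\begin{equation}
\label{eq:energy}
\int(F_X-F_Z)^2dz=\E|X-Z|-\tfrac12\E|X-X'|-\tfrac12\E|Z-Z'| .
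\end{equation}

\section{CRAMÉR FITTING AS A CONVEX PROJECTION}
\label{sec:convex}

We do not need to minimize the Cramér loss jointly over the heads. The following weaker property is enough.

\begin{definition}
Let $\varepsilon\ge0$. A critic $F$ with $N$ heads in $\cH$ is \emph{$\varepsilon$-head-wise optimal} in $\cH$ for a target $Y\in\cX$ if replacing any one of its heads by any element of $\cH$ lowers $\norm{F-Y}^2$ by at most $\varepsilon/N^2$.
\end{definition}

The projection $F$ of $Y$ onto a closed convex set is characterized by $\ip{F-Y}{F-G}\le0$ for all $G$ in the set. A head-wise optimal critic nearly satisfies this inequality.

\begin{lemma}
\label{lem:vi}
If $F$ is $\varepsilon$-head-wise optimal in $\cH$ for $Y$, then
\[
2\ip{F-Y}{F-G}\le\frac{V(\cH)+\varepsilon}{N}\qquad\text{for all }G\in\cC(\cH).
\]
\end{lemma}
\begin{proof}
Replacing $h_i$ by $h$ adds $(U_h-U_{h_i})/N$ to $F$. The loss therefore changes by
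\begin{equation}
\label{eq:swap}
\frac2N\ip{F-Y}{U_h-U_{h_i}}+\frac1{N^2}\norm{U_h-U_{h_i}}^2 ,
\end{equation}
which is at least $-\varepsilon/N^2$. By \eqref{eq:steps}, $2\ip{F-Y}{U_{h_i}-U_h}\le(V(\cH)+\varepsilon)/N$. Averaging over $i$ gives the claim for $G=U_h$. The inequality is affine and continuous in $G$, so it extends to $\cC(\cH)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $F_0\in\cX$, and let $\cH_1,\cH_2,\dots$ be arbitrary classes of heads. Suppose that, for each $k\ge1$, $F_k$ is a critic with $N$ heads that is $\varepsilon$-head-wise optimal in $\cH_k$ for the target $\T F_{k-1}$. Then
\[
\norm{F_k-F^\pi}^2\le\gamma\norm{F_{k-1}-F^\pi}^2+A(\cH_k)+\frac{V(\cH_k)+\varepsilon}{N}.
\]
\end{theorem}
\begin{proof}
For any vectors $f,y,g$ of a Hilbert space,
\[
\norm y^2+\norm g^2+2\ip{f-y}{f-g}-\norm f^2=\norm{f-y-g}^2\ge0 .
\]
Take $f=F-F^\pi$, $y=\T F'-F^\pi$ and $g=G-F^\pi$. By \eqref{eq:contraction}, all $F,F',G\in\cX$ satisfy
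\begin{equation}
\label{eq:key}
\norm{F-F^\pi}^2\le\gamma\norm{F'-F^\pi}^2+\norm{G-F^\pi}^2+2\ip{F-\T F'}{F-G}.
\end{equation}
Now let $F=F_k$ and $F'=F_{k-1}$, let $G$ be the point of $\cC(\cH_k)$ closest to $F^\pi$, and apply Lemma~\ref{lem:vi}.
\end{proof}

When the class does not change, the iterates also approach a single point, whatever the initialization and whichever head-wise optima are selected.

\begin{corollary}
\label{cor:fixed}
Suppose that $\cH_k=\cH$ for all $k$, and write $A\equiv A(\cH)$ and $V\equiv V(\cH)$. Let $\Pi$ be the projection onto $\cC(\cH)$. Then $\Pi\T$ has a unique fixed point $F_\infty$, and
\begin{align}
\norm{F_k-F^\pi}^2&\le\gamma^k\norm{F_0-F^\pi}^2+\frac{A}{1-\gamma}+\frac{V+\varepsilon}{N(1-\gamma)},\label{eq:tvr}\\
\norm{F_k-F_\infty}^2&\le\gamma^k\norm{F_0-F_\infty}^2+\frac{V+\varepsilon}{N(1-\gamma)}.\label{eq:limit}
\end{align}
\end{corollary}
\begin{proof}
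Iterating Theorem~\ref{thm:main} gives \eqref{eq:tvr}. Since $\cC(\cH)$ is closed and convex, $\Pi$ is nonexpansive and $\Pi\T$ is a contraction. Its fixed point satisfies $2\ip{F_\infty-\T F_\infty}{F_\infty-F_k}\le0$. Adding the inequality of Lemma~\ref{lem:vi} with $G=F_\infty$, we obtain
\begin{align*}
2\norm{F_k-F_\infty}^2&\le2\ip{\T F_{k-1}-\T F_\infty}{F_k-F_\infty}+\frac{V+\varepsilon}N\\
&\le\gamma\norm{F_{k-1}-F_\infty}^2+\norm{F_k-F_\infty}^2+\frac{V+\varepsilon}N .
\end{align*}
Iterating gives \eqref{eq:limit}.
\end{proof}

\begin{remark}
The heads may be linear functions, trees or deep networks, and the returns need not have densities. For $\varepsilon>0$, a head-wise optimum is reached from a critic $F$ by at most $N^2\norm{F-Y}^2/\varepsilon$ single-head replacements. Theorem~\ref{thm:main} also covers a shared backbone that changes between rounds, as in CR-DQN: take for $\cH_k$ the norm-bounded output heads on the backbone of round $k$. The bound then depends on the learned features through $A(\cH_k)$ and $V(\cH_k)$.
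\end{remark}

\begin{remark}
Suppose that trajectories from all initial states are driven by a common noise sequence, and that the realized return, as a function of the initial state, almost surely lies in a class $\cH$ of finite diameter. Then $F^\pi$ is an average of step functions $U_h$, so $A(\cH)=0$. For instance, linear dynamics with quadratic rewards have realized returns that are quadratic in the state \citep{lqr}, although their quantiles generally are not.
\end{remark}

\section{SHARPNESS AND COMPARISON WITH THE QR LOSS}
\label{sec:sharp}

We call a critic $F$ an \emph{exact fixed point} if it minimizes $\norm{G-\T F}$ over all critics $G$ with $N$ heads in $\cH$. The constant sequence $F_k=F$ then satisfies the hypotheses of Corollary~\ref{cor:fixed} with $\varepsilon=0$. The next result shows that both error terms in \eqref{eq:tvr} are needed, even when every fit is globally optimal.

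\begin{theorem}
\label{thm:sharp}
There is an absolute constant $N_0$ such that the following hold for every $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $n\ge2$, there are a problem and a class with $A>0$ that have, for every $N$, an exact fixed point with $\norm{F-F^\pi}^2=\frac{1-\gamma^n}{1-\gamma}A$.
\item[(b)] For every $N\ge N_0$, there are a problem and a class with $A=0$ and $V\le2$ that have an exact fixed point with $\norm{F-F^\pi}^2\ge\frac1{15}\min\big\{1,\frac1{N(1-\gamma)}\big\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a)} Take the deterministic cycle $1\to2\to\dots\to n\to1$, with zero rewards and uniform $\mu$. Let $\cH=\{g,h\}$, where $g(j)=\ind_{j=n}$ and $h(j)=\gamma^{n-j}$. Every mixture of heads predicts $\delta_1$ at state $n$, and $g$ is exact elsewhere, so $A=1/n$. The critic $F=U_h$ equals $\T F$ at every state $j<n$. It is therefore an exact fixed point, and its error is $\frac1n\sum_{j=1}^n\gamma^{n-j}$.

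\textbf{(b)} The idea is that removing a biased head adds sampling noise that outweighs the reduction in bias.

Let $\Phi$ be the standard normal CDF and $c\equiv\int\Phi(1-\Phi)\,dz=1/\sqrt\pi$. Let $\Phi_N$ be the CDF of the $N$ atoms $q_i\equiv\Phi^{-1}(\hat\tau_i)$. It is $\Phi$ rounded to a nearest multiple of $1/N$, so $|\Phi_N-\Phi|\le\min\{\frac1{2N},\Phi,1-\Phi\}$. By dominated convergence, there is $N_0$ such that $\int|\Phi_N-\Phi|\,dz\le c/4$ for all $N\ge N_0$. Set $b\equiv\min\{1,\frac{c}{4N(1-\gamma)}\}$.

The problem has an absorbing state $s_0$, with zero reward and $\mu(s_0)=1/2$. The other states are pairs $(u,x)\in\mathbb Z_N\times\R^{\mathbb N}$. From any of these, the next state is drawn afresh, with $u$ uniform and independent standard normal coordinates $x_j$. The reward is an independent $\mathcal N(0,1-\gamma^2)$ variable, so the return has CDF $\Phi$. The class $\cH$ consists of the heads
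\[
h_i(s_0)=b,\quad h_i(u,x)=q_{i+u}\quad(1\le i\le N),\qquad
g_j(s_0)=0,\quad g_j(u,x)=x_j\quad(j\ge1),
\]
with $i+u$ taken modulo $N$. The critic with heads $g_1,\dots,g_n$ has error $c/(2n)$, so $A=0$. Every head has mean absolute value at most $1$, because $b\le1$ and $\sqrt{2/\pi}+c/4<1$. Hence $V\le2$.

Let $F$ have heads $h_1,\dots,h_N$. It predicts $\delta_b$ at $s_0$ and $\Phi_N$ elsewhere. Its error is at least $b/2$, which gives the stated bound since $c/8>1/15$. Its target is $\delta_{\gamma b}$ at $s_0$. Elsewhere, the target is a fixed CDF $Y$ with $Y(z)-\Phi(z)=\E(\Phi_N-\Phi)((z-r)/\gamma)$, so that $|\Phi_N-Y|\le1/N$.

Consider any critic with $N$ heads, repetitions allowed, and let $t$ be the fraction of its heads that are among the $g_j$. At $s_0$ its loss is $b\,(\gamma t^2+(1-\gamma)(1-t)^2)$. This is below the loss $b(1-\gamma)$ of $F$ by at most
\[
2b(1-\gamma)t\le\frac{ct}{2N}.
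\]
Over the states $(u,x)$, its CDF at $z$ has mean $(1-t)\Phi_N(z)+t\Phi(z)$. Its variance is at least $\frac tN\Phi(z)(1-\Phi(z))$, because $u,x_1,x_2,\dots$ are independent. Its average loss on these states is thus at least
\[
\int\big(\Phi_N-Y+t(\Phi-\Phi_N)\big)^2dz+\frac{ct}N
\ge\int(\Phi_N-Y)^2dz-\frac{2t}{N}\cdot\frac c4+\frac{ct}N .
\]
The right side exceeds the loss of $F$ on these states by $ct/(2N)$. The two parts of the state space have equal weight, so $F$ is an exact fixed point.
\end{proof}

In the worst case, a number of heads large compared with the horizon $1/(1-\gamma)$ is therefore both necessary and sufficient. For comparison, the following elementary example shows that no number of heads suffices for the QR loss.

\begin{proposition}
\label{prop:qr}
Consider a deterministic cycle of six states, with zero rewards and scalar features $\phi=2,3,4,-2,-3,-4$ in this order. Let $\cH=\{w\phi:|w|\le1\}$ and $\gamma>3/4$. Start with all heads equal to $w_0\phi$, for any $w_0\in(0,1]$, and fit each critic exactly to the Bellman target of the previous one. For every $N$, the QR loss gives $\norm{F_k-F^\pi}^2=3$ for all large $k$. The Cramér loss gives $\limsup_k\norm{F_k-F^\pi}^2\le\frac{6}{N(1-\gamma)}$.
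\end{proposition}
\begin{proof}
Suppose that all current heads equal $w\phi$. For a new head $v\phi$, opposite states have opposite residuals, and $\psi_\tau(u)+\psi_\tau(-u)=|u|$. Whatever its level, the head therefore minimizes
\[
2\big|v-\tfrac32\gamma w\big|+3\big|v-\tfrac43\gamma w\big|+4\big|v+\tfrac12\gamma w\big| .
\]
The unique minimizer in $[-1,1]$ is $\min\{1,\frac43\gamma w\}$. So $w$ reaches $1$ and stays there, with error $\E|\phi|=3$. The claim for the Cramér loss is \eqref{eq:tvr} with $A=0$ and $V=6$.
\end{proof}

The QR heads never cross in this example, so non-crossing constraints would not change the outcome.

\section{ALGORITHM}
\label{sec:algo}

We now replace head-wise optimization by stochastic gradient steps. Head $i$ is $\theta(w_i,\cdot)$, with its own parameter $w_i\in\R^d$.

\begin{assumption}
\label{ass}
The map $\theta:\R^d\times\cS\to\R$ is measurable, and there are $L,\beta\ge1$ such that, for every $s$:
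\begin{enumerate}
\item[(i)] $|\theta(0,s)|\le L$, and $\theta(\cdot,s)$ is $L$-Lipschitz with a $\beta$-Lipschitz gradient;
\item[(ii)] some $u_s\in\R^d$ with $|u_s|\le1$ satisfies $\theta(w+tu_s,s)=\theta(w,s)+t$ for all $w$ and $t$.
\end{enumerate}
\end{assumption}

The assumption holds for \emph{linear heads} $\theta(w,s)=w^\top\phi(s)$ with $1\le|\phi(s)|\le L$, by taking $u_s=\phi(s)/|\phi(s)|^2$. It also holds for networks of any depth with bounded inputs, $C^2$ activations and a free output bias, if the other weights are passed through a scaled $\tanh$.

Algorithm~\ref{algo} is the Cramér TD-learning of \citet{lb}, run with plain gradient steps, weight decay and Gaussian noise. By \eqref{eq:energy}, in the absence of ties, $c_i$ is $N/2$ times the derivative in $\theta_i$ of the squared Cramér distance between the atoms $(\theta_i)$ and $(y_j)$. One sort computes all the $c_i$ in time $O(N\log N)$.

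\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{integers $N,K\ge1$; step size $\alpha\in(0,\frac12]$; $\kappa,\sigma\in(0,1]$; sampling law $\hat\cD$; initial weights with $|w_i|\le L/\kappa$}
$\lambda\leftarrow\kappa\sigma^2$\;
\For{$k=1,2,\dots$}{
 $\bar w_j\leftarrow w_j$ for all $j$\;
 \For{$K$ steps}{
  draw $(s,r,s')\sim\hat\cD$ and $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$ independently\;
  $\theta_i\leftarrow\theta(w_i,s)$ and $y_i\leftarrow r+\gamma\,\theta(\bar w_i,s')$ for all $i$\;
  $c_i\leftarrow\frac1{2N}\sum_{j=1}^N\big(\sgn(\theta_i-y_j)-\sgn(\theta_i-\theta_j)\big)$ for all $i$\;
  $w_i\leftarrow w_i-\alpha\big(c_i\nabla_w\theta(w_i,s)+\kappa w_i\big)+\sqrt{\lambda\alpha(2-\alpha\kappa)}\,\xi_i$ for all $i$\;
 }
 $F_k\leftarrow$ the critic with heads $\theta(w_1,\cdot),\dots,\theta(w_N,\cdot)$\;
}
\caption{\textbf{Noisy Cramér TD-learning.} We set $\sgn(0)=0$.}
\label{algo}
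\end{algorithm}

The sampling law $\hat\cD$, which has integrable rewards, may be $\cD$ itself or the uniform law on a replay buffer. It need not be on-policy. Let $\Delta$ be the smallest number such that, for all $w,w'\in\R^d$, the expectations of each of
\[
|\theta(w,s)-r-\gamma\theta(w',s')|\qquad\text{and}\qquad|\theta(w,s)-\theta(w',s)|
\]
under $\hat\cD$ and under $\cD$ differ by at most $\Delta\,(1+|w|+|w'|)$. With fresh samples, $\Delta=0$.

\section{CONVERGENCE ON SAMPLED TRANSITIONS}
\label{sec:sgd}

Assumption~\ref{ass} is in force throughout this section. For a probability measure $\rho$ on $\R^d$, let
\[
m(\rho)\equiv\int|w|\,d\rho,\qquad F_\rho\equiv\int U_{\theta(w,\cdot)}\,\rho(dw).
\]
We also set
\[
\rho_0\equiv\mathcal N(0,\sigma^2I_d),\qquad M\equiv\sigma\sqrt d+\frac{2L}\kappa,\qquad
a\equiv\frac\kappa2\exp\Big(-\frac{5L^2}{\kappa^2\sigma^2}\Big).
\]
Let $d_1$ denote the 1-Wasserstein distance. On the line, it is the $L^1$ distance between CDFs. Since $\theta(\cdot,s)$ is $L$-Lipschitz,
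\begin{equation}
\label{eq:w1}
\int|F_\rho(s,z)-F_{\rho'}(s,z)|\,dz\le L\,d_1(\rho,\rho')\qquad\text{for every }s .
\end{equation}
We first identify the map that one round of the algorithm approximates.

\begin{lemma}
\label{lem:prox}
For each $Y\in\cX$, the functional $\frac12\norm{F_\rho-Y}^2+\lambda\KL(\rho|\rho_0)$ has a unique minimizer $\rho_Y$. The map $\Pi_\lambda Y\equiv F_{\rho_Y}$ is nonexpansive, and
\begin{equation}
\label{eq:vi}
\ip{\Pi_\lambda Y-Y}{\Pi_\lambda Y-F_\rho}\le\lambda\KL(\rho|\rho_0)-\lambda\KL(\rho_Y|\rho_0)
\end{equation}
whenever $\KL(\rho|\rho_0)<\infty$. If $Y$ is a CDF family, then $m(\rho_Y)\le M$.
\end{lemma}
\begin{proof}
Measures with finite relative entropy have finite second moments, and the sublevel sets of $\KL(\cdot|\rho_0)$ are weakly compact. If $\rho_n\to\rho$ weakly, then $F_{\rho_n}(s,z)\to F_\rho(s,z)$ for every $s$ and almost every $z$. The first term is thus lower semicontinuous by Fatou's lemma, and a minimizer exists. It is unique by strict convexity of the relative entropy.

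To obtain \eqref{eq:vi}, compare $\rho_Y$ with $(1-t)\rho_Y+t\rho$, use convexity of the relative entropy, divide by $t$ and let $t\to0$. Adding \eqref{eq:vi} for the pairs $(Y,\rho_{Y'})$ and $(Y',\rho_Y)$ gives
\[
\norm{\Pi_\lambda Y-\Pi_\lambda Y'}^2\le\ip{Y-Y'}{\Pi_\lambda Y-\Pi_\lambda Y'},
\]
so $\Pi_\lambda$ is nonexpansive.

If $Y$ is a CDF family, then $|F_\rho+F_{\rho'}-2Y|\le2$. By \eqref{eq:w1},
\begin{equation}
\label{eq:lip}
\big|\tfrac12\norm{F_\rho-Y}^2-\tfrac12\norm{F_{\rho'}-Y}^2\big|\le L\,d_1(\rho,\rho').
\end{equation}
Comparing $\rho_Y$ with $\rho_0$ gives $\lambda\KL(\rho_Y|\rho_0)\le L\,d_1(\rho_Y,\rho_0)$. The transport inequality $d_1(\rho,\rho_0)^2\le2\sigma^2\KL(\rho|\rho_0)$ of \citet{talagrand} then yields $d_1(\rho_Y,\rho_0)\le2L/\kappa$. Finally, $m(\rho_0)\le\sigma\sqrt d$.
\end{proof}

\begin{lemma}
\label{lem:round}
There is a universal polynomial $Q$ in $(L,\beta,d,1/\kappa,1/\sigma)$ such that every round of Algorithm~\ref{algo} satisfies
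\begin{equation}
\label{eq:delta}
\E\norm{F_k-\Pi_\lambda\T F_{k-1}}^2\le\delta\equiv\frac{2LM}N+12M\Delta
+Q\cdot\Big(\frac{N\alpha+\alpha^{1/4}}a+e^{-a\alpha(K-1)}\log\frac1\alpha\Big),
\end{equation}
where $F_0$ is the initial critic.
\end{lemma}
\begin{proof}
The noise makes each head approach equilibrium given the others, which takes the place of head-wise optimality. It also keeps the atoms away from ties, where the gradient jumps. Appendix~\ref{app} gives the full proof.
\end{proof}

\begin{theorem}
\label{thm:sgd}
For every $\gamma\in[0,1)$, the operator $\Pi_\lambda\T$ has a unique fixed point $F_\star$. The critics of Algorithm~\ref{algo} satisfy
\begin{equation}
\label{eq:conv}
\big(\E\norm{F_k-F_\star}^2\big)^{1/2}\le\gamma^{k/2}\sqrt{2LM}+\frac{2\sqrt\delta}{1-\gamma}\qquad\text{for all }k\ge0 .
\end{equation}
Moreover, for every probability measure $\nu$ on $\R^d$ with a finite second moment,
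\begin{equation}
\label{eq:quality}
\sqrt{1-\gamma}\;\norm{F_\star-F^\pi}\le\norm{F_\nu-F^\pi}+\Big(\kappa\int|w|^2d\nu\Big)^{1/2}+\big(L\sigma\sqrt d\big)^{1/2}.
\end{equation}
For linear heads, the factor $\sqrt d$ in \eqref{eq:quality} can be omitted.
\end{theorem}
\begin{proof}
By \eqref{eq:contraction} and Lemma~\ref{lem:prox}, $\Pi_\lambda\T$ is a $\sqrt\gamma$-contraction of $\cX$. Its fixed point $F_\star$ is a CDF family, and so is $\T F_\star$. Hence $F_\star=F_\rho$ for some $\rho$ with $m(\rho)\le M$, and \eqref{eq:w1} gives $\norm{F_0-F_\star}^2\le2LM$. By Minkowski's inequality and Lemma~\ref{lem:round}, the left side $x_k$ of \eqref{eq:conv} satisfies $x_k\le\sqrt\gamma\,x_{k-1}+\sqrt\delta$. This proves \eqref{eq:conv}, since $1-\sqrt\gamma\ge(1-\gamma)/2$.

Next, apply \eqref{eq:key} with $F=F'=F_\star$ and $G=F_\rho$, for any $\rho$ of finite relative entropy. Bounding its last term by \eqref{eq:vi} gives
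\[
(1-\gamma)\norm{F_\star-F^\pi}^2\le\norm{F_\rho-F^\pi}^2+2\lambda\KL(\rho|\rho_0).
\]
Take the convolution $\rho=\nu*\rho_0$. Convexity of the relative entropy gives $2\lambda\KL(\rho|\rho_0)\le\kappa\int|w|^2d\nu$. By Jensen's inequality and \eqref{eq:steps},
\[
\norm{F_\rho-F_\nu}^2\le\E|\theta(w+\sigma\xi,s)-\theta(w,s)|,
\]
where $w\sim\nu$, $\xi\sim\mathcal N(0,I_d)$ and $s\sim\mu$ are independent. The right side is at most $L\sigma\sqrt d$, and at most $L\sigma$ for linear heads. Taking square roots gives \eqref{eq:quality}.
\end{proof}

The limit $F_\star$ does not depend on the initialization, on $N$ or on the step size. With fresh samples, $\delta$ can be made arbitrarily small by choosing $N$, then $\alpha$, then $K$. For linear heads, a replay buffer of polynomial size is enough.

\begin{corollary}
\label{cor:linear}
Consider linear heads and rewards with $|r|\le L$. Let $\hat\cD$ be the uniform law on $n$ independent draws from $\cD$. Let $B\ge1$ and $\epsilon\in(0,1)$, and let $A_B$ be the approximation error of the class $\{w^\top\phi:|w|\le B\}$. The parameters of Algorithm~\ref{algo} can be chosen so that
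\[
\big(\E\norm{F_k-F^\pi}^2\big)^{1/2}\le\sqrt{\frac{A_B}{1-\gamma}}+\epsilon\qquad\text{for all }k\ge k_0 ,
\]
with $N$, $n$ and $k_0$ polynomial in $(d,L,B,\frac1\epsilon,\frac1{1-\gamma})$. The number $K$ of steps per round is at most such a polynomial times $\exp\big(O(L^4B^4(1-\gamma)^{-4}\epsilon^{-8})\big)$.
\end{corollary}
\begin{proof}
Take $\kappa=(1-\gamma)\epsilon^2/(16B^2)$ and $\sigma=(1-\gamma)\epsilon^2/(16L)$. Then \eqref{eq:quality} gives
\[
\norm{F_\star-F^\pi}\le\sqrt{A_B/(1-\gamma)}+\epsilon/2 .
\]
The two functions defining $\Delta$ have the form $|v^\top x|$, with $|v|\le1+|w|+|w'|$. The vector $x$ is $(\phi(s),-\gamma\phi(s'),-r)$ for the first and $\phi(s)$ for the second. Symmetrization and the contraction principle \citep{lt} give
\[
\E\sup_{|v|\le1}\big|(\E_{\hat\cD}-\E_\cD)|v^\top x|\big|\le\frac{4\sup|x|}{\sqrt n},
\]
so $\E\Delta\le11L/\sqrt n$. We can therefore ensure $\E\delta\le((1-\gamma)\epsilon/8)^2$ with polynomial $N$ and $n$, with $1/\alpha$ a polynomial times $a^{-4}$, and with $K$ a polynomial times $a^{-5}$. Apply \eqref{eq:conv} conditionally on the buffer and take the $L^2$ norm over the buffer. Once $\gamma^{k/2}\sqrt{2LM}\le\epsilon/4$, the result is at most $\epsilon/2$.
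\end{proof}

The running time is polynomial in the dimension, but not in $B/\epsilon$. This limitation applies to every method that outputs linear heads.

\begin{proposition}
\label{prop:hard}
Consider problems with $n$ states, $\gamma=0$ and features of norm in $[1,\sqrt3]$, for which two linear heads with weights of norm $\sqrt d$ represent $F^\pi$ exactly. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in $(n,d,1/\epsilon)$ returns, on all such problems, a critic with linear heads and $\E\norm{F-F^\pi}^2\le\epsilon^2$.
\end{proposition}
\begin{proof}
Given triples of distinct indices in $\{1,\dots,d\}$, it is NP-complete to decide whether some $x\in\{\pm1\}^d$ is nonconstant on every triple \citep{schaefer}. Create a state with feature $e_j$ for each index $j$, and a state with feature $e_i+e_j+e_l$ for each triple $\{i,j,l\}$. Next states are uniform and rewards are fair signs. If $x$ is a solution, the weights $x$ and $-x$ represent $F^\pi$ exactly.

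Conversely, let a critic $F$ have Cramér distance $\ell_s$ to $F^\pi$ at state $s$. If it puts mass $p$ on $(-\infty,-\frac32]$, then $\ell_s^2\ge p^2/2$. The same holds for $[\frac32,\infty)$. If it puts mass $p$ on $[-\frac12,\frac12]$, then $F(s,z+\frac32)-F(s,z)\ge p$ for $z\in[-1,-\frac12)$. Since $F^\pi=\frac12$ at both points, $\ell_s^2\ge p^2/4$. The three intervals thus have total mass at most $5\ell_s$.

If $\norm{F-F^\pi}<1/(5n)$, then $\sum_s5\ell_s<1$, so some head avoids these intervals at every state. Its weights satisfy $|w_j|>\frac12$ for all $j$, and $|w_i+w_j+w_l|<\frac32$ on every triple. Hence $\sgn(w)$ is a solution. On a solvable instance with $\epsilon=1/(10n)$, this happens with probability at least $3/4$ by Markov's inequality. Each head can be checked in polynomial time.
\end{proof}

\section{DISCUSSION}
\label{sec:discussion}

The QR and Cramér losses agree on ordered atoms, yet they behave differently once heads are shared across states. Allowing the heads to cross makes Cramér fitting an approximate convex projection. The Bellman contraction then survives function approximation, at a cost of order $V/(N(1-\gamma))$ that cannot be reduced in general. The number of heads thus controls stability as well as resolution. The price of the symmetry is computational: QR fitting with linear heads is a convex problem, whereas competing with all mixtures of linear heads is NP-hard.

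These results concern on-policy evaluation, and they do not prove that CR-DQN converges in control. Theorem~\ref{thm:sgd} uses a target network, injected noise and separate parameters for each head. For fixed $N$ and $\alpha$, it gives convergence to a neighborhood of $F_\star$. It remains open which feature distributions allow a polynomial number of gradient steps. Lemma~\ref{lem:vi} also suggests a practical method that we have not tested: occasionally retrain one head from scratch, and keep it if the Cramér loss decreases.

\begin{thebibliography}{99}\small

\bibitem[Barron(1993)]{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 39, 1993.

\bibitem[Bellemare et~al.(2017)]{c51} M.~G. Bellemare, W.~Dabney, and R.~Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.

\bibitem[Bellemare et~al.(2019)]{linear} M.~G. Bellemare, N.~Le~Roux, P.~S. Castro, and S.~Moitra. Distributional reinforcement learning with linear function approximation. \emph{AISTATS}, 2019.

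\bibitem[Bellemare et~al.(2023)]{book} M.~G. Bellemare, W.~Dabney, and M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.

\bibitem[Bertsekas(2011)]{bertsekas} D.~P. Bertsekas. Temporal difference methods for general projected equations. \emph{IEEE Trans. Autom. Control}, 56, 2011.

\bibitem[Brigati and Pedrotti(2024)]{bp} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

\bibitem[Chen et~al.(2022)]{crw} F.~Chen, Z.~Ren, and S.~Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.

\bibitem[Cheng et~al.(2026)]{cheng} Z.~Cheng, X.~Li, Y.~Peng, and Z.~Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.

\bibitem[Chizat(2022)]{chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.

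\bibitem[Dabney et~al.(2018)]{qrdqn} W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos. Distributional reinforcement learning with quantile regression. \emph{AAAI}, 2018.

\bibitem[Das et~al.(2023)]{das} A.~Das, D.~Nagaraj, and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. \emph{COLT}, 2023.

\bibitem[Hong et~al.(2025)]{hong} S.~Hong, Z.~Qi, and R.~K.~W. Wong. Distributional off-policy evaluation with Bellman residual minimization. \emph{AISTATS}, 2025.

\bibitem[Jones(1992)]{jones} L.~K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 20, 1992.

\bibitem[Lacker and Le~Flem(2023)]{llf} D.~Lacker and L.~Le~Flem. Sharp uniform-in-time propagation of chaos. \emph{Probab. Theory Related Fields}, 187, 2023. arXiv:2205.12047.

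\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lhéritier and Bondoux(2022)]{lb} A.~Lhéritier and N.~Bondoux. A Cramér distance perspective on quantile regression based distributional reinforcement learning. \emph{AISTATS}, 2022. arXiv:2110.00535.

\bibitem[Nitanda et~al.(2022)]{nws} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.

\bibitem[Nitanda et~al.(2025)]{nitanda} A.~Nitanda, A.~Lee, D.~Tan Xing Kai, M.~Sakaguchi, and T.~Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784, 2025.

\bibitem[Peng et~al.(2025)]{peng} Y.~Peng, K.~Jin, L.~Zhang, and Z.~Zhang. A finite sample analysis of distributional TD learning with linear function approximation. arXiv preprint, 2025.

\bibitem[Qu et~al.(2019)]{qu} C.~Qu, S.~Mannor, and H.~Xu. Nonlinear distributional gradient temporal-difference learning. \emph{ICML}, 2019.

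\bibitem[Rowland et~al.(2018)]{rowland18} M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh. An analysis of categorical distributional reinforcement learning. \emph{AISTATS}, 2018.

\bibitem[Rowland et~al.(2024)]{qtd} M.~Rowland, R.~Munos, M.~G. Azar, Y.~Tang, G.~Ostrovski, A.~Harutyunyan, K.~Tuyls, M.~G. Bellemare, and W.~Dabney. An analysis of quantile temporal-difference learning. \emph{JMLR}, 25, 2024.

\bibitem[Schaefer(1978)]{schaefer} T.~J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.

\bibitem[Settai et~al.(2026)]{settai} H.~Settai, T.~Kozuno, and S.~Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.

\bibitem[Székely and Rizzo(2013)]{szekely} G.~J. Székely and M.~L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference}, 143, 2013.

\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

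\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Autom. Control}, 42, 1997.

\bibitem[Vempala and Wibisono(2019)]{vw} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.

\bibitem[Wang et~al.(2023)]{lqr} Z.~Wang, Y.~Gao, S.~Wang, M.~M. Zavlanos, A.~Abate, and K.~H. Johansson. Policy evaluation in distributional LQR. \emph{L4DC}, 2023.

\bibitem[Wiltzer et~al.(2024)]{wiltzer} H.~Wiltzer, J.~Farebrother, A.~Gretton, and M.~Rowland. Foundations of multivariate distributional reinforcement learning. \emph{NeurIPS}, 2024.

\bibitem[Wu et~al.(2023)]{wu} R.~Wu, M.~Uehara, and W.~Sun. Distributional offline policy evaluation with predictive error guarantees. \emph{ICML}, 2023.

\bibitem[Yamamoto et~al.(2024)]{yamamoto} K.~Yamamoto, K.~Oko, Z.~Yang, and T.~Suzuki. Mean field Langevin actor-critic: faster convergence and global optimality beyond lazy learning. \emph{ICML}, 2024.

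\bibitem[Zhang et~al.(2020)]{zhang} Y.~Zhang, Q.~Cai, Z.~Yang, Y.~Chen, and Z.~Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{PROOF OF LEMMA \ref{lem:round}}
\label{app}

Let $I(p|q)\equiv\int|\nabla\log(p/q)|^2dp$ denote the relative Fisher information. We use two known results.

\paragraph{Log-Sobolev inequality.} Let $q\propto e^{-f}\rho_0$, where $f$ is $\ell$-Lipschitz. By \citet[Theorem 1.4]{bp}, $q$ is the image of a standard Gaussian under a map with Lipschitz constant $\sigma\exp(\ell^2\sigma^2/2+2\ell\sigma)$. If $\ell\sigma\ge1$, the Gaussian log-Sobolev inequality therefore gives, for all $p$,
\begin{equation}
\label{eq:lsi}
\KL(p|q)\le\tfrac12\sigma^2e^{5\ell^2\sigma^2}I(p|q).
\end{equation}

\paragraph{Entropy inequality.} Let $p_t$ and $q_t$ be weakly continuous flows of probability measures. Suppose that they solve $\partial_tp=\operatorname{div}(\lambda\nabla p-bp)$ weakly, with respective Borel drifts $b_t$ and $b'_t$ of at most linear growth, and that $p_t$ has bounded second moments. Then \citet[Lemma 3.1]{llf}, followed by Young's inequality, gives for $t_1\le t_2$
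\begin{equation}
\label{eq:entropy}
\KL(p_{t_2}|q_{t_2})+\frac\lambda2\int_{t_1}^{t_2}I(p_t|q_t)\,dt
\le\KL(p_{t_1}|q_{t_1})+\frac1{2\lambda}\int_{t_1}^{t_2}\!\!\int|b_t-b'_t|^2dp_t\,dt .
\end{equation}

Below, $Q$ denotes a universal polynomial in $(L,\beta,d,1/\kappa,1/\sigma)$ that may change from line to line.

\paragraph{(Interpolation)} Write $W=(w_1,\dots,w_N)$, let $\rho_W$ be its empirical measure, and set $F_W\equiv F_{\rho_W}$. For a transition $\omega=(s,r,s')$, let $G(W,\omega)$ be the vector with blocks $G_i\equiv c_i\nabla_w\theta(w_i,s)$. Each block has norm at most $L$.

Define $\eta\ge\alpha$ by $e^{-\kappa\eta}=1-\alpha\kappa$. In the manner of \citet{vw}, we realize a step that starts at $W^\circ$ by running
\[
dW_t=-\big(G(W^\circ,\omega)+\kappa W_t\big)dt+\sqrt{2\lambda}\,dB_t
\]
for time $\eta$. At time $u\in(0,\eta]$ into the step,
\begin{equation}
\label{eq:step}
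W_t=(1-\kappa\alpha_u)W^\circ-\alpha_uG(W^\circ,\omega)+\sqrt{v_u}\,\xi ,
\end{equation}
where $\xi$ is an independent standard Gaussian vector and
\[
\alpha_u\equiv\frac{1-e^{-\kappa u}}\kappa\le\alpha,\qquad v_u\equiv\lambda\alpha_u(2-\kappa\alpha_u)\in[\lambda\alpha_u,2\lambda\alpha_u].
\]
For $u=\eta$, this is the update of Algorithm~\ref{algo}. By variation of constants, at every time in every round, $w_i$ is the sum of a vector of norm at most $L/\kappa$ and a centered Gaussian vector with covariance at most $\sigma^2I_d$. Hence $\E|w_i|^2\le M^2$.

Now fix a round, with time $t\in[0,K\eta]$, and condition on its target weights $\bar W$. Expectations are conditional on $\bar W$ until the last part of the proof. Let $p_t$ be the law of $W_t$, and let $m_t\equiv\E\,m(\rho_{W_t})$. The average of $m_t$ over $\bar W$ is at most $M$.

\paragraph{(Free energy)} Set
\[
Y\equiv\T F_{\bar W},\qquad\rho^*\equiv\rho_Y,\qquad J(\rho)\equiv\tfrac12\norm{F_\rho-Y}^2 .
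\]
Define $\hat Y$ and $\hat J$ in the same way, with $\hat\cD$ in place of $\cD$ in both the operator and the norm. By \eqref{eq:energy}, up to an additive constant,
\begin{equation}
\label{eq:J}
\begin{aligned}
\hat J(\rho)={}&\tfrac12\iint\E_{\hat\cD}|\theta(w,s)-r-\gamma\theta(w',s')|\,\rho(dw)\rho_{\bar W}(dw')\\
&-\tfrac14\iint\E_{\hat\cD}|\theta(w,s)-\theta(w',s)|\,\rho(dw)\rho(dw'),
\end{aligned}
\end{equation}
and the same formula with $\cD$ holds for $J$.

Let $\Psi(W)\equiv N\hat J(\rho_W)$. The bound \eqref{eq:lip} also holds for $\hat J$, so $\Psi$ is $L$-Lipschitz in each $w_i$. For each $\omega$, Assumption~\ref{ass}(ii) shows that the ties $\theta_i=y_j$ and $\theta_i=\theta_j$ ($j\ne i$) occur on a Lebesgue-null set of $W$. Fubini's theorem and dominated convergence in \eqref{eq:J} then give
\[
\nabla\Psi(W)=\bar G(W)\equiv\E_{\omega\sim\hat\cD}\,G(W,\omega)\qquad\text{for almost every }W .
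\]
Thus $\Gamma\propto e^{-\Psi/\lambda}\rho_0^{\otimes N}$ is a stationary weak solution for the drift $-\bar G(W)-\kappa W$. We write $I_t\equiv I(p_t|\Gamma)$ and track the quantity
\[
\Lambda_t\equiv\E\hat J(\rho_{W_t})+\frac\lambda N\KL(p_t|\rho_0^{\otimes N})-\hat J(\rho^*)-\lambda\KL(\rho^*|\rho_0).
\]
It equals $\frac\lambda N\KL(p_t|\Gamma)$ plus a constant.

\paragraph{(The free energy controls the error)} Let $\bar p$ be the average of the $N$ marginals of $p_t$. Then $\E F_{W_t}=F_{\bar p}$. Superadditivity and convexity of the relative entropy give $\KL(\bar p|\rho_0)\le\frac1N\KL(p_t|\rho_0^{\otimes N})$. Using \eqref{eq:vi} with $\rho=\bar p$,
\begin{align*}
\E J(\rho_{W_t})-J(\rho^*)&=\tfrac12\E\norm{F_{W_t}-F_{\rho^*}}^2+\ip{F_{\rho^*}-Y}{F_{\bar p}-F_{\rho^*}}\\
&\ge\tfrac12\E\norm{F_{W_t}-F_{\rho^*}}^2+\lambda\KL(\rho^*|\rho_0)-\tfrac\lambda N\KL(p_t|\rho_0^{\otimes N}).
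\end{align*}
By \eqref{eq:J}, $\hat J(\rho)-J(\rho)$ lies within $\Delta(1+m(\rho)+m_0)$ of a constant independent of $\rho$. Since $m(\rho^*)\le M$,
\begin{equation}
\label{eq:lower}
\tfrac12\E\norm{F_{W_t}-\Pi_\lambda Y}^2\le\Lambda_t+\Delta\,(2+m_t+M+2m_0).
\end{equation}

\paragraph{(The Fisher information controls the free energy)} This part follows \citet{nitanda} and is the analogue of Lemma~\ref{lem:vi}. Let $p^i$ and $\Gamma^i$ be the conditional laws of $w_i$ given the other heads, under $p_t$ and $\Gamma$. Since $\KL(\rho^*|\Gamma^i)\ge0$,
\[
\lambda\KL(p^i|\Gamma^i)\ge\int\Psi\,d(p^i-\rho^*)+\lambda\KL(p^i|\rho_0)-\lambda\KL(\rho^*|\rho_0),
\]
where the integral is over the $i$-th block. By \eqref{eq:swap} and \eqref{eq:steps}, replacing $w_i$ by $w$ lowers $\Psi$ by at least
\[
\ip{F_W-\hat Y}{U_{\theta(w_i,\cdot)}-U_{\theta(w,\cdot)}}_{\hat\cD}-\frac{L(|w_i|+|w|)}{2N}.
\]
Take expectations over $W\sim p_t$ and $w\sim\rho^*$, and average over $i$. The inner products average to $\E\ip{F_W-\hat Y}{F_W-F_{\rho^*}}_{\hat\cD}$, which is at least $\E\hat J(\rho_W)-\hat J(\rho^*)$ by convexity. The chain rule and convexity of the relative entropy give $\sum_i\E\,\KL(p^i|\rho_0)\ge\KL(p_t|\rho_0^{\otimes N})$. Therefore
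\[
\frac\lambda N\sum_i\E\,\KL(p^i|\Gamma^i)\ge\Lambda_t-\frac{L(m_t+M)}{2N}.
\]
Each $\Gamma^i$ satisfies \eqref{eq:lsi} with $\ell=L/\lambda$, for which $\ell\sigma=L/(\kappa\sigma)\ge1$. Also $\sum_i\E\,I(p^i|\Gamma^i)=I_t$. By the definition of $a$,
\begin{equation}
\label{eq:upper}
\frac{\lambda^2}{4N}I_t\ge a\Big(\Lambda_t-\frac{L(m_t+M)}{2N}\Big).
\end{equation}

\paragraph{(Discretization error)} By Itô's formula, $p_t$ is a weak solution for the drift
\[
-\E[G(W^\circ,\omega)\mid W_t=W]-\kappa W .
\]
Hence \eqref{eq:entropy} with $q_t=\Gamma$ gives, for $\eta\le t_1\le t_2\le K\eta$,
\begin{equation}
\label{eq:dissipation}
\Lambda_{t_2}+\frac{\lambda^2}{2N}\int_{t_1}^{t_2}I_t\,dt\le\Lambda_{t_1}+\frac1N\int_{t_1}^{t_2}(R_t+R'_t)\,dt .
\end{equation}
Here we have split the difference of the drifts, using Jensen's inequality, into the bounded terms
\[
R_t\equiv\E\big|\E[G(W^\circ,\omega)\mid W^\circ,W_t]-\bar G(W^\circ)\big|^2,\qquad
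R'_t\equiv\E\big|\bar G(W^\circ)-\bar G(W_t)\big|^2 .
\]

The term $R_t$ is small because the Gaussian noise hides which transition was drawn, an effect also exploited by \citet{das}. By \eqref{eq:step}, the mutual information between $\omega$ and $W_t$ given $W^\circ$ is at most $\alpha_u^2NL^2/(2v_u)\le\alpha NL^2/(2\lambda)$. Since $|G|^2\le NL^2$, Pinsker's inequality bounds $R_t$ by $2NL^2$ times this mutual information. Thus
\begin{equation}
\label{eq:R}
R_t/N\le NL^4\alpha/\lambda .
\end{equation}

For $R'_t$, we must control the probability that two ranks are exchanged during the step. Fix a transition $\omega'$ with initial state $s$. Let $g(W)$ be one of the at most $2N$ differences $\theta_i-y_j$ or $\theta_i-\theta_j$ ($j\ne i$) whose signs make up $c_i$. For any $b>0$,
\begin{equation}
\label{eq:sign}
|\sgn g(W^\circ)-\sgn g(W_t)|\le2\cdot\ind_{|g(W_t)|\le b}+\frac2b\,|g(W_t)-g(W^\circ)| .
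\end{equation}
Consider the lines along which only $w_i$ moves, in the direction $u_s$. By Assumption~\ref{ass}(ii), the set $\{|g|\le b\}$ meets each of them in an interval of length at most $2b$. By \eqref{eq:step}, the density $p_t$ is smooth with an integrable gradient. On almost every such line, it is therefore bounded by half its total variation along the line. Integrating over the lines,
\begin{equation}
\label{eq:anti}
\Pr\big(|g(W_t)|\le b\big)\le b\int|\nabla_{w_i}p_t|\,dW=b\,\E|\nabla_{w_i}\log p_t(W_t)| .
\end{equation}
Since $|\nabla_{w_i}\log\Gamma|\le L/\lambda+|w_i|/\sigma^2$, the average over $i$ of the last expectation is at most
\[
\sqrt{I_t/N}+L/\lambda+m_t/\sigma^2 .
\]

Let $\zeta_t\equiv\frac1N\sum_i\E|w_i(t)-w_i^\circ|$ be the mean displacement. We have
\[
|G_i(W^\circ,\omega')-G_i(W_t,\omega')|\le\beta|w_i(t)-w_i^\circ|+L\,|c_i(W^\circ,\omega')-c_i(W_t,\omega')| ,
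\]
and each $\theta_i$ moves by at most $L|w_i(t)-w_i^\circ|$. Each block of $\bar G(W^\circ)-\bar G(W_t)$ has norm at most $2L$, so its squared norm is at most $2L$ times its norm. Averaging \eqref{eq:sign} and \eqref{eq:anti} over the differences $g$, the heads $i$ and the transitions $\omega'$ gives
\begin{equation}
\label{eq:Rprime}
\frac{R'_t}N\le2L\Big[\beta\zeta_t+\frac{3L^2\zeta_t}b+2Lb\Big(\sqrt{\frac{I_t}N}+\frac L\lambda+\frac{m_t}{\sigma^2}\Big)\Big].
\end{equation}
The Fisher information on the right can be absorbed by the dissipation in \eqref{eq:dissipation}, because
\[
4L^2b\sqrt{I_t/N}\le\frac{\lambda^2}{4N}I_t+\frac{16L^4b^2}{\lambda^2}.
\]
By \eqref{eq:step}, the average of $\zeta_t$ over $\bar W$ is at most $\alpha(\kappa M+L)+\sqrt{2\lambda\alpha d}\le Q\sqrt\alpha$. Choosing $b=\alpha^{1/4}$, we obtain from \eqref{eq:R} and \eqref{eq:Rprime}
\begin{equation}
\label{eq:error}
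\frac{R_t+R'_t}N\le\frac{\lambda^2}{4N}I_t+e_t ,
\end{equation}
where $e_t\ge0$ has average at most $Q\cdot(N\alpha+\alpha^{1/4})$ over $\bar W$.

\paragraph{(Conclusion)} After the first step of the round, $p_\eta$ is a mixture of Gaussians with variance $v_\eta\in[\sigma^2\alpha\kappa,\sigma^2]$. Their block means have norm at most $|\bar w_i|+L$. By \eqref{eq:lip} and convexity of the relative entropy,
\[
\Lambda_\eta\le L(m_\eta+M)+\frac{\lambda d}2\log\frac1{\alpha\kappa}+\frac\kappa{2N}\sum_i(|\bar w_i|+L)^2 .
\]
The right side is finite, and its average over $\bar W$ is at most $Q\log(1/\alpha)$. In particular, all terms in \eqref{eq:dissipation} are finite.

Inserting \eqref{eq:error} and then \eqref{eq:upper} into \eqref{eq:dissipation} gives, for all $\eta\le t_1\le t_2\le K\eta$,
\[
\Lambda_{t_2}-\Lambda_{t_1}\le\int_{t_1}^{t_2}\Big(-a\Lambda_t+\frac{aL(m_t+M)}{2N}+e_t\Big)dt .
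\]
We apply Grönwall's lemma, average over $\bar W$ and use $\eta\ge\alpha$. With $\E$ now denoting the full expectation,
\[
\E\Lambda_{K\eta}\le\frac{LM}N+Q\cdot\Big(\frac{N\alpha+\alpha^{1/4}}a+e^{-a\alpha(K-1)}\log\frac1\alpha\Big).
\]
At time $K\eta$, we have $F_{W_t}=F_k$ and $Y=\T F_{k-1}$. Since $M\ge1$, the last term of \eqref{eq:lower} has average at most $6M\Delta$. Substituting both bounds into \eqref{eq:lower} proves \eqref{eq:delta}. \qed

\end{document}
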